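# Worst-Case Non-Normal Amplification in Multi-Dimensional Kesten Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kesten process $x_{t+1}=A_tx_t+\eta_t$ can be unstable or heavy-tailed although every $A_t$ has its eigenvalues inside the unit circle. We determine how far this effect can go when only the joint law of the spectral radius $\rho$ and the eigenvector condition number $\kappa$ is prescribed. For i.i.d. matrices of any finite size, under moment assumptions on $(\rho,\kappa)$, the Lyapunov exponent satisfies $\gamma\le\mathbb E\ln\rho+\frac12\mathbb E\ln\cosh(2\ln\kappa)$. This is strictly below the known bound $\mathbb E\ln\rho+\mathbb E\ln\kappa$ unless $\kappa\equiv1$, and uniformly rotated ensembles approach it as the dimension grows. We also find the worst case, over all dimensions, of every positive moment exponent. When the bound on $\gamma$ is negative and the noise is Gaussian, this gives the infimum of the possible tail exponents. The worst case changes at the second moment: for every real $p\ge2$, the $p$-th moment grows at most like $(\mathbb E[\rho^p\cosh(p\ln\kappa)])^n$, with equality for a $2\times2$ model without rotation. The proof rests on a power inequality for Schatten moments of i.i.d. products, analogous to Berger's inequality for the numerical radius. The bound on $\gamma$ extends to Markov environments that satisfy a balance condition, and in the i.i.d. case it limits the number of unstable directions.

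## I. Introduction

Random linear recursions with additive noise are a standard source of power laws. The Lyapunov exponent $\gamma$ of the matrix product decides whether a stationary state exists, and the growth of its moments fixes the tail exponent $\alpha$ of that state [1,2]. Neither number is determined by the eigenvalues of the individual matrices.

Troude and Sornette [3,4] proposed to describe the missing information by the condition number $\kappa_t$ of the eigenbasis of $A_t$. The inequality $\|A_t\|\le\rho_t\kappa_t$ gives them

$$\gamma\le\mathbb E\ln\rho+\mathbb E\ln\kappa. \tag{1}$$

They argue that random rotations bring the dynamics close to this bound by reinjecting the state into the most amplified direction. For normal matrices they identify the scalar recursion as the worst case.

We ask for the non-normal counterpart of that last statement. **Among all i.i.d. sequences with a given law of $(\rho,\kappa)$, in all dimensions, which is the least stable, and which has the heaviest tail?**

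The answer is explicit. Independence forbids perfect reinjection, and the optimal form of (1) is

$$\gamma\le\mathbb E\ln\rho+\frac12\,\mathbb E\ln\frac{\kappa^2+\kappa^{-2}}2 .$$

Moments of order below two are maximized asymptotically by large, uniformly rotated matrices. Moments of order two and above are maximized by the $2\times2$ model with fixed axes that Ref. [3] introduces as its first example. When the worst case has finite variance, neither rotation nor additional dimensions can give a heavier tail than that model.

Earlier general bounds do not reach these values. Dwell-time criteria for switched systems charge the full ratio of two Lyapunov functions at each switch [5,6], as (1) does. Examples show that random switching between stable matrices can indeed destabilize [7]. The one-step bound of Sutter, Fawzi and Renner [8] reads, in its general form, $2\gamma\le\max_\tau\mathbb E\ln\operatorname{tr}(\tau A^\dagger A)$, with $\tau$ a density matrix. For a constant matrix it returns $\|A\|$, which can equal $\rho\kappa$. Concentration inequalities for products [9] use different data, namely the mean matrix and the fluctuations around it.

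For even integers $p$, the moment exponent is given by the spectral radius of an averaged Kronecker power (see [10]). Our bound on it then follows from the numerical radius and the Kantorovich inequality, although we have not found this remark in the literature. Other exponents, including the value $p=3$ of the inverse cubic law, need a new tool, which is Theorem 3. Its models are Berger's power inequality [11], Kittaneh's numerical radius bound [12] and the Carne–Varopoulos estimate [13]. Its proof adapts the change-of-density argument of Lewis [14,15].

Section II states the main results, and Sec. III solves two planar models. Section IV contains the proofs in general dimension and the extension to correlated matrices. Section V gives applications, and Sec. VI concludes.

## II. Mathematical Framework

### A. Multidimensional Kesten Process

Consider

$$x_{t+1}=A_tx_t+\eta_t,\qquad A_t=P_t\Lambda_tP_t^{-1}.$$

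The pairs $(P_t,\Lambda_t)$ of complex $N\times N$ matrices are i.i.d., and $\Lambda_t$ is diagonal. The $\eta_t$ are i.i.d. standard Gaussian vectors, independent of the matrices. Any dependence between $P_t$ and $\Lambda_t$ is allowed.

We write $\|\cdot\|$ for the operator norm, $|M|=(M^\dagger M)^{1/2}$, and $\|M\|_p^p=\operatorname{tr}|M|^p$. Set

$$\rho_t=\|\Lambda_t\|,\qquad\kappa_t=\|P_t\|\,\|P_t^{-1}\|,\qquad\ell_t=\ln\kappa_t .$$

Our standing assumption is

$$\rho>0\ \text{a.s.},\qquad\mathbb E|\ln\rho|<\infty,\qquad\mathbb E(\rho\kappa)^p<\infty\ \text{ for all }p>0. \tag{H}$$

It implies $\mathbb E\ell<\infty$. With $\Pi_n=A_n\cdots A_1$, define

$$\gamma=\lim_{n\to\infty}\frac1n\mathbb E\ln\|\Pi_n\|,\qquad\phi(p)=\lim_{n\to\infty}\frac1n\ln\mathbb E\|\Pi_n\|^p .$$

The first limit also holds almost surely without the expectation [16].

If $\gamma<0$, the stationary state has the law of $x=\sum_{n\ge0}A_1\cdots A_n\eta_n$. We define its tail exponent as

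$$\alpha=\sup\{p\ge0:\mathbb E|x|^p<\infty\}.$$

This is the Pareto exponent whenever Kesten's theorem applies. We only need two implications:

$$\phi(p)<0\ \Rightarrow\ \alpha\ge p,\qquad\qquad\phi(p)>0\ \Rightarrow\ \alpha\le p. \tag{2}$$

For the first, the $p$-th moments of the terms of the series decay geometrically. For the second, condition on the matrices. Then $x$ is the sum of its $n$-th term and an independent symmetric vector. Hence $\mathbb E|x|^p\ge\frac12\mathbb E|\Pi_n\eta_0|^p\ge C\,\mathbb E\|\Pi_n\|^p$, with $C>0$ independent of $n$.

### B. Worst-Case Exponents

Introduce the weights

$$W_p(\rho,\kappa)=\begin{cases}\rho^p\cosh(2\ell)^{p/2},&0<p\le2,\\[2pt] \rho^p\cosh(p\ell),&p\ge2,\end{cases}$$

and write $W_{p,t}=W_p(\rho_t,\kappa_t)$. Put

$$\Phi(p)=\mathbb EW_p,\qquad g=\tfrac12\mathbb E\ln\cosh2\ell,\qquad\gamma_*=\mathbb E\ln\rho+g .$$

Since $\cosh(p\ell)^{1/p}$ is nondecreasing in $p$, the weight $W_p$ is always the larger of the two expressions in its definition. Both are log-convex in $p$. Thus $\ln\Phi$ is convex, vanishes at $0$, and has right derivative $\gamma_*$ there. If $\gamma_*<0$, there is therefore an $\alpha_*\in(0,\infty]$ such that $\Phi<1$ on $(0,\alpha_*)$ and $\Phi>1$ on $(\alpha_*,\infty)$.

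**Theorem 1 (universal bounds).** *Under* (H), *for all $N,n\ge1$ and $p>0$,*

$$\frac1N\,\mathbb E\|\Pi_n\|_p^p\le\Phi(p)^n, \tag{3}$$

$$\mathbb E\ln\|\Pi_n\|\le n\gamma_*+\tfrac12\ln N. \tag{4}$$

*In particular, $\phi(p)\le\ln\Phi(p)$ and $\gamma\le\gamma_*$. If $\gamma_*<0$, then $\alpha\ge\alpha_*$.*

**Theorem 2 (optimality).** *Fix any law of $(\rho,\kappa)$ satisfying* (H). *It is realized by the following processes, whose matrices are real with eigenvalues $\pm\rho_t$.*

*(a) A process with $N=2$ for which (3) is an equality for all $n$ and all $p\ge2$. If $\gamma_*<0$ and $\alpha_*\ge2$, it has $\alpha=\alpha_*$.*

*(b) A process in each even dimension such that, as $N\to\infty$, we have $\gamma\to\gamma_*$ and $\phi(p)\to\ln\Phi(p)$ for $0<p\le2$. If $\gamma_*<0$ and $\alpha_*<2$, then $\alpha\to\alpha_*$.*

Adding a zero block to the process in (a) gives the same exponents in every dimension $N\ge2$.

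### C. Trace Inequalities

Besides the Hölder and pinching inequalities for Schatten norms [17], we use two published results. Below, $\tau$ and $\tau'$ are positive semidefinite.

*Concavity* (Epstein [18], Hiai [19]; see Theorem 1.1(1) of [20]). Let $a,b\in[0,1]$ with $a+b>0$, and let $M$ be any matrix. Then

$$(\tau',\tau)\mapsto\operatorname{tr}\big(\tau'^{\,b/2}M\tau^aM^\dagger\tau'^{\,b/2}\big)^{1/(a+b)} \tag{5}$$

is jointly concave. Here $\tau'^{\,0}=I$, and singular matrices are covered by continuity.

*Lieb–Thirring inequality* (see [21]). For positive semidefinite $B,G$ and $q\ge1$,

$$\operatorname{tr}(BGB)^q\le\operatorname{tr}(B^{2q}G^q). \tag{6}$$

For $p\ge2$, define

$$\Psi_M(\tau',\tau)=\big\|\tau'^{\,1/(2p)}\,M\,\tau^{1/(2p)}\big\|_p^p .$$

This is (5) with $a=b=1/p$. It is jointly concave and homogeneous of degree one, and hence superadditive:

$$\sum_t\Psi_M(\tau'_t,\tau_t)\le\Psi_M\Big(\sum_t\tau'_t,\ \sum_t\tau_t\Big). \tag{7}$$

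## III. Two-Dimensional Illustration

### A. Fixed Axes

Let $\epsilon_t$ be independent fair signs, independent of everything else, and take

$$A_t=\rho_tK(\kappa_t^{\epsilon_t}),\qquad K(z)=\begin{pmatrix}0&z\\z^{-1}&0\end{pmatrix}. \tag{8}$$

We have $K(z)=DK(1)D^{-1}$ with $D=\operatorname{diag}(z^{1/2},z^{-1/2})$, and $K(1)$ is symmetric with eigenvalues $\pm1$. So $A_t$ has an eigenbasis of condition number $\kappa_t$. No eigenbasis is better conditioned, because $\|A_t\|=\rho_t\kappa_t$.

The product $\Pi_n$ is diagonal or antidiagonal. Its singular values are

$$\Big(\prod_{t\le n}\rho_t\Big)\exp\Big(\pm\sum_{t\le n}(-1)^t\epsilon_t\ell_t\Big).$$

Averaging over the signs gives, for every $p>0$,

$$\tfrac12\mathbb E\|\Pi_n\|_p^p=\big(\mathbb E[\rho^p\cosh p\ell]\big)^n,\qquad\gamma=\mathbb E\ln\rho .$$

This is equality in (3) for $p\ge2$. If $\gamma_*<0$ and $\alpha_*\ge2$, then $\phi(p)>0$ for $p>\alpha_*$, so (2) gives $\alpha\le\alpha_*$. Theorem 2(a) thus follows once Theorem 1 is proved.

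### B. Uniform Rotation

Now take $A_t=\rho_tU_tK(\kappa_t)U_t^\top$, where the $U_t$ are independent uniform rotations. For every real unit vector $v$,

$$|A_tv|^2\overset{d}{=}\rho^2(\cosh2\ell+Y\sinh2\ell).$$

Here $Y=\cos2\theta$, with $\theta$ uniform and independent of $(\rho,\ell)$.

This law does not depend on $v$. As in the isotropic ensembles of Cohen and Newman [22], the ratios $|\Pi_tv|/|\Pi_{t-1}v|$ are therefore i.i.d. Comparing $\|\Pi_n\|$ with $\max_i|\Pi_ne_i|$ yields

$$\begin{aligned}\gamma&=\mathbb E\ln\rho+\tfrac12\mathbb E\ln(\cosh2\ell+Y\sinh2\ell),\\ e^{\phi(p)}&=\mathbb E\big[\rho^p(\cosh2\ell+Y\sinh2\ell)^{p/2}\big].\end{aligned} \tag{9}$$

### C. Synthesis

The exponents of the fixed-axes model are also given by (9), with $Y=\pm1$. Rotation therefore replaces a fair sign by a less dispersed variable of mean zero.

The function $y\mapsto(\cosh2\ell+y\sinh2\ell)^{p/2}$ is concave for $p\le2$ and convex for $p\ge2$. So rotation raises the moments below order two and lowers those above. Within the family (9), the extreme choices are $Y=0$ and $Y=\pm1$, which produce the two branches of $\Phi$. It remains to show that no other ensemble exceeds them.

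## IV. Generalized $N$-Dimensional Case

### A. Domination by a Deterministic Matrix

For $p=2$, all the moments $\mathbb E\|MX\|_2^2$ of a random matrix $X$ are encoded in $\mathbb EXX^\dagger$. The following lemma provides a substitute for larger $p$.

**Lemma 1.** *Let $p\ge2$, and let $X$ be a random $N\times N$ matrix with $\mathbb E\|X\|^p<\infty$. There is a deterministic $\tau\ge0$ such that*

$$\mathbb E\big\|\tau^{1/(2p)}X\big\|_p^p=\operatorname{tr}\tau, \tag{10}$$

$$\mathbb E\|MX\|_p^p\le\big\|M\tau^{1/(2p)}\big\|_p^p\quad\text{for every matrix }M. \tag{11}$$

*Proof.* The function

$$J(B)=\mathbb E\|BX\|_p^p-\tfrac12\|B\|_{2p}^{2p}$$

is continuous and tends to $-\infty$ as $\|B\|\to\infty$. Since $J(B)=J(|B|)$, it has a maximizer $B\ge0$. Put

$$\tau=B^{2p},\qquad Z=BX,\qquad T=(ZZ^\dagger)^{p/2}.$$

*Step 1: the first-order condition.* For Hermitian $H$,

$$\frac{d}{ds}\Big|_{s=0}\|e^{sH}Z\|_p^p=p\operatorname{tr}(HT),\qquad\frac d{ds}\Big|_{s=0}\tfrac12\|e^{sH}B\|_{2p}^{2p}=p\operatorname{tr}(H\tau).$$

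For $|s|\le1$, the derivative of the first expression is bounded by a constant times $\|X\|^p$. We may therefore differentiate $J(e^{sH}B)$ under the expectation. Maximality for every $H$ gives $\mathbb ET=\tau$, and taking the trace proves (10).

*Step 2: the kernel of $B$.* Let $Q$ be the orthogonal projector onto $\ker B$, and let $\varepsilon>0$. Put $Z_\varepsilon=(B+\varepsilon Q)X$, so that $QZ_\varepsilon=\varepsilon QX$ and $(I-Q)Z_\varepsilon=BX$. Pinching $Z_\varepsilon Z_\varepsilon^\dagger$ in the Schatten norm of index $p/2\ge1$ gives

$$\|Z_\varepsilon\|_p^p\ge\|BX\|_p^p+\varepsilon^p\|QX\|_p^p .$$

Hence

$$J(B+\varepsilon Q)\ge J(B)+\varepsilon^p\,\mathbb E\|QX\|_p^p-\tfrac12\varepsilon^{2p}\operatorname{tr}Q .$$

Taking $\varepsilon$ small shows that $QX=0$ almost surely. Thus $X=B^+Z$, where $B^+$ is the pseudoinverse.

*Step 3: concavity.* We now have

$$\|MX\|_p^p=\operatorname{tr}\big(MB^+T^{2/p}B^+M^\dagger\big)^{p/2}.$$

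This is concave in $T$, by (5) with $a=2/p$ and $b=0$. By Jensen's inequality, its expectation is at most its value at $T=\tau$. Since $B^+\tau^{2/p}B^+=B^2$, that value is $\|MB\|_p^p$. ∎

### B. A Power Inequality

For a random matrix $A$, define

$$\omega_p(A)=\max_{\tau\ge0,\ \operatorname{tr}\tau=1}\mathbb E\,\Psi_A(\tau,\tau).$$

For $p=2$, this is the maximum of the quadratic form of the map $S\mapsto\mathbb E\,ASA^\dagger$ over positive semidefinite $S$ with $\|S\|_2=1$. So $\omega_p$ plays the role of a numerical radius.

**Theorem 3.** *Let $p\ge2$. Let $A_t$ be i.i.d. copies of any complex $N\times N$ random matrix $A$ with $\mathbb E\|A\|^p<\infty$. Then*

$$\frac1N\mathbb E\|\Pi_n\|_p^p\le\omega_p(\Pi_n)\le\omega_p(A)^n .$$

*Proof.* The first inequality is the choice $\tau=I/N$. The same choice shows that $\omega_p(A)=0$ only if $A=0$ almost surely. After rescaling, we may thus assume $\omega_p(A)=1$. By homogeneity,

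$$\mathbb E\Psi_A(\tau,\tau)\le\operatorname{tr}\tau\quad\text{for all }\tau\ge0. \tag{12}$$

Fix $\tau_0\ge0$ of trace one, and set $X_t=\Pi_t\tau_0^{1/(2p)}$ with $\Pi_0=I$. For $1\le t<n$, let $\tau_t$ be the matrix that Lemma 1 associates with $X_t$. Inequality (11) also holds, trivially, for the pair $(X_0,\tau_0)$.

Since $A_t$ is independent of $X_{t-1}$, we can apply (11) conditionally on $A_t$. Together with (10), this gives

$$\operatorname{tr}\tau_t=\mathbb E\big\|\tau_t^{1/(2p)}A_tX_{t-1}\big\|_p^p\le\mathbb E\Psi_A(\tau_t,\tau_{t-1}),\qquad1\le t<n. \tag{13}$$

For the last step we use $\tau_0$ again:

$$\mathbb E\Psi_{\Pi_n}(\tau_0,\tau_0)=\mathbb E\big\|\tau_0^{1/(2p)}A_nX_{n-1}\big\|_p^p\le\mathbb E\Psi_A(\tau_0,\tau_{n-1}). \tag{14}$$

The $n$ pairs on the right of (13) and (14) form a cycle. Their first entries and their second entries have the same sum, $\bar\tau=\tau_0+\dots+\tau_{n-1}$. Adding the inequalities and using (7) and (12), we obtain

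$$\mathbb E\Psi_{\Pi_n}(\tau_0,\tau_0)+\sum_{t=1}^{n-1}\operatorname{tr}\tau_t\le\mathbb E\Psi_A(\bar\tau,\bar\tau)\le1+\sum_{t=1}^{n-1}\operatorname{tr}\tau_t .$$

The sums cancel. Since $\tau_0$ was arbitrary, $\omega_p(\Pi_n)\le1$. ∎

### C. Lyapunov and Tail Exponents

**Lemma 2.** *If $M=LCR$ with $\|C\|\le1$, then for $p\ge2$ and $\tau\ge0$,*

$$\Psi_M(\tau,\tau)\le\tfrac12\operatorname{tr}\Big(\tau\big[(LL^\dagger)^p+(R^\dagger R)^p\big]\Big).$$

*Proof.* By Hölder's inequality and then (6),

$$\Psi_M(\tau,\tau)\le\big\|\tau^{1/(2p)}L\big\|_{2p}^p\,\big\|R\tau^{1/(2p)}\big\|_{2p}^p\le\sqrt{\operatorname{tr}\big(\tau(LL^\dagger)^p\big)\,\operatorname{tr}\big(\tau(R^\dagger R)^p\big)} .$$

The arithmetic–geometric mean inequality finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 2 to $A/\rho$, with $L=P$, $C=\Lambda/\rho$ and $R=P^{-1}$. Writing $G=PP^\dagger$, we get

$$\Psi_A(\tau,\tau)\le\tfrac12\rho^p\operatorname{tr}\big(\tau[G^p+G^{-p}]\big),\qquad p\ge2. \tag{15}$$

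Multiplying $P$ by a scalar does not change $A$, so we may arrange $\|P\|=\|P^{-1}\|=\kappa^{1/2}$. The spectrum of $G$ then lies in $[\kappa^{-1},\kappa]$, and

$$\Psi_A(\tau,\tau)\le W_p\operatorname{tr}\tau,\qquad p\ge2. \tag{16}$$

Hence $\omega_p(A)\le\Phi(p)$, and Theorem 3 proves (3) for $p\ge2$.

Next, let $\hat A_t=A_t/W_{2,t}^{1/2}$, with product $\hat\Pi_n$. These matrices have norm at most $\sqrt2$, and (16) gives $\omega_2(\hat A)\le1$. Therefore

$$\frac1N\mathbb E\|\hat\Pi_n\|_2^2\le1, \tag{17}$$

whatever the common law of the pairs $(P_t,\Lambda_t)$. We have

$$\ln\|\Pi_n\|=\tfrac12\sum_{t\le n}\ln W_{2,t}+\ln\|\hat\Pi_n\|,$$

so Jensen's inequality proves (4). This step needs only $\mathbb E|\ln\rho|<\infty$ and $\mathbb E\ell<\infty$.

For $p<2$, let $\mathbb Q$ have density $\prod_{t\le n}\big(W_{p,t}/\Phi(p)\big)$. The first $n$ pairs are still i.i.d. under $\mathbb Q$, so (17) applies to it. Since $W_p=W_2^{p/2}$, concavity of $s\mapsto s^{p/2}$ gives

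$$\frac1N\mathbb E\|\Pi_n\|_p^p=\Phi(p)^n\,\frac1N\mathbb E_{\mathbb Q}\|\hat\Pi_n\|_p^p\le\Phi(p)^n\Big(\frac1N\mathbb E_{\mathbb Q}\|\hat\Pi_n\|_2^2\Big)^{p/2}\le\Phi(p)^n .$$

The statement about $\alpha$ follows from (2). ∎

The proof uses only $\|\Lambda_t\|\le\rho_t$. It therefore also covers non-diagonalizable matrices, with $\Lambda_t/\rho_t$ an arbitrary contraction.

### D. Large Rotated Ensembles

**Proof of Theorem 2(b).** For even $N$, take

$$A_t=\rho_t\,U_t\big[K(\kappa_t)\oplus\dots\oplus K(\kappa_t)\big]U_t^\top,$$

where the $U_t$ are independent Haar orthogonal matrices. The argument of Sec. III B gives (9) with

$$Y=\sum_{i\le N/2}u_i^2-\sum_{i>N/2}u_i^2,$$

where $u$ is uniform on the unit sphere. Here $\mathbb EY=0$ and $\mathbb EY^2=2/(N+2)$, so $Y\to0$ in probability.

The quantity $\cosh2\ell+Y\sinh2\ell$ lies in $[\kappa^{-2},\kappa^2]$. Dominated convergence gives $\gamma\to\gamma_*$, and $\phi(p)\to\ln\Phi(p)$ for $p\le2$.

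Finally, suppose $\gamma_*<0$ and $\alpha_*<p<2$. Then $\phi(p)>0$ for large $N$. By (2) and Theorem 1, $\alpha_*\le\alpha\le p$ for such $N$. ∎

This example also shows that Theorem 3 fails for $1\le p<2$. The proof of Lemma 2 is valid in that range, so the theorem would give $\phi(p)\le\ln\cosh p\ell$ for $\rho=1$ and constant $\ell>0$. But $\cosh(2\ell)^{p/2}>\cosh p\ell$.

### E. Matrices Correlated in Time

Some restriction on the time dependence is necessary: alternating $\rho K(\kappa)$ and $\rho K(1/\kappa)$ attains (1). Independence can nevertheless be weakened considerably.

Let $\zeta_t$ be a stationary Markov chain on a Polish space. Suppose that, given the past, the triple $(\zeta_t,P_t,\Lambda_t)$ is drawn from a fixed kernel that depends only on $\zeta_{t-1}$. Call the environment *balanced* if

$$(\zeta_0,P_1,\Lambda_1)\overset d=(\zeta_1,P_1,\Lambda_1).$$

For example, let $\xi_s$ be a stationary reversible Markov process in continuous time, such as a reversible Ornstein–Uhlenbeck process. Take $\zeta_t=\xi_t$, and let $(P_t,\Lambda_t)$ be any measurable function of $\xi_{t-1/2}$. This environment is balanced, whatever its correlation time.

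**Theorem 4.** *In a balanced environment satisfying* (H), *for all $n\ge1$ and $p>0$,*

$$\mathbb E\left[\frac{\|\Pi_n\|_p^p}{N\prod_{t\le n}W_{p,t}}\right]\le1 .$$

*In particular, (4) holds and $\gamma\le\gamma_*$.*

*Proof.* The case $p<2$ and the bound (4) follow from the case $p=2$ by Jensen's inequality. So let $p\ge2$, and replace $A_t$ by $A_t/W_{p,t}^{1/p}$. The matrices are then bounded. By (16), they satisfy $\Psi_{A_t}(\tau,\tau)\le\operatorname{tr}\tau$ pointwise.

Put $\tau_0=I/N$ and $X_t=\Pi_t\tau_0^{1/(2p)}$. For $1\le t<n$, apply Lemma 1 to the conditional law of $X_t$ given $\zeta_t=\zeta$, and call the result $\tau_t(\zeta)$. Since $X_t$ is bounded, the maximizers of $J$ lie in a fixed compact set. By the measurable maximum theorem, $\tau_t$ can be chosen measurable and bounded.

Given $\zeta_{t-1}$, the matrix $X_{t-1}$ is independent of $(\zeta_t,A_t)$. Using stationarity, (13) and (14) become

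$$\mathbb E\operatorname{tr}\tau_t(\zeta_0)\le\mathbb E\Psi_{A_1}\big(\tau_t(\zeta_1),\tau_{t-1}(\zeta_0)\big),\qquad\frac1N\mathbb E\|\Pi_n\|_p^p\le\mathbb E\Psi_{A_1}\big(\tau_0,\tau_{n-1}(\zeta_0)\big).$$

By (7), the right-hand sides add up to at most $\mathbb E\Psi_{A_1}(\bar\tau(\zeta_1),\bar\tau(\zeta_0))$, where $\bar\tau=\sum_{t=0}^{n-1}\tau_t$.

By balance, $\bar\tau(\zeta_1)$ and $\bar\tau(\zeta_0)$ have the same conditional expectation $\tilde\tau$ given $A_1$. Conditional Jensen then bounds the total by

$$\mathbb E\Psi_{A_1}(\tilde\tau,\tilde\tau)\le\mathbb E\operatorname{tr}\tilde\tau=1+\sum_{t=1}^{n-1}\mathbb E\operatorname{tr}\tau_t(\zeta_0).$$

The sums cancel as before. ∎

## V. Application

We return to i.i.d. matrices.

### A. Log-Normal Ensembles

Let $\ln\kappa=|\ln z|$ with $\ln z\sim\mathcal N(0,\sigma_z^2)$, and let $\ln\rho\sim\mathcal N(-\mu,\sigma_\rho^2)$ be independent of $z$. For $p\ge2$,

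$$\ln\Phi(p)=-p\mu+\tfrac12p^2(\sigma_\rho^2+\sigma_z^2).$$

Whenever the right-hand side below exceeds two, Theorem 1 gives

$$\alpha\ge\frac{2\mu}{\sigma_\rho^2+\sigma_z^2}.$$

Reference [3] obtains this expression for its planar model without rotation. In the stated range, it is the exact minimum over all dimensions and all laws with these statistics of $(\rho,\kappa)$.

Inequality (15) gives more when the singular values of $P$ are known. Take $P=U\Sigma V^\dagger$ as in [3], where the diagonal matrix $\Sigma$ has i.i.d. entries with $\ln\Sigma_{ii}\sim\mathcal N(0,\sigma^2)$. Suppose that $\Sigma$ is independent of $(U,\rho)$. Then

$$\mathbb E[\rho^pG^{\pm p}]=e^{2p^2\sigma^2}\,\mathbb E[\rho^p]\,I .$$

Theorem 3, applied to $A$ and to $A/\rho$, yields

$$\phi(p)\le\ln\mathbb E\rho^p+2p^2\sigma^2\quad(p\ge2),\qquad\gamma\le\mathbb E\ln\rho+4\sigma^2 .$$

These bounds hold with or without rotation. At fixed $\sigma$, the excess $\gamma-\mathbb E\ln\rho$ is thus bounded above uniformly in $N$, although $\mathbb E\ln\kappa$ grows like $\sqrt{\ln N}$.

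### B. The Inverse Cubic Law

Let $\rho<1$ and $\kappa$ be constants. Theorems 1 and 2, with (2) and Sec. III A, give the following criteria.

- If $\rho^2(\kappa^2+\kappa^{-2})<2$, every process is stable and has finite stationary variance.
- If $\rho^2(\kappa^2+\kappa^{-2})>2$, some process has $\gamma>0$.
- A stable process with $\alpha\le3$ exists if and only if $\rho^3(\kappa^3+\kappa^{-3})\ge2$.

For $\rho=0.99$, the bound (1) stops guaranteeing stability at $\kappa\approx1.010$. In fact, a tail exponent of three first becomes possible at $\kappa\approx1.086$, and instability at $\kappa\approx1.106$.

### C. Number of Unstable Directions

In connection with cointegration, Ref. [3] asks how many Lyapunov exponents non-normality can push above zero. Let $s_1\ge\dots\ge s_N$ denote singular values, and put $\gamma_k=\lim_n\frac1n\ln s_k(\Pi_n)$.

**Theorem 5.** *Under* (H), *for $1\le k\le N$,*

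$$\gamma_1+\dots+\gamma_k\le k\,\mathbb E\ln\rho+\min(k,N-k)\,g. \tag{18}$$

*For each such law of $(\rho,\kappa)$, there are real processes of dimension $N=2^m$ with $\gamma_1=\dots=\gamma_{N/2}\to\gamma_*$ as $m\to\infty$.*

*Proof.* Dividing $A_t$ by $\rho_t$, we may take $\rho=1$ in (18). The bound $kg$ follows from $\gamma_1\le g$.

For the bound $(N-k)g$, we use Herman's subharmonicity device [23]. Replace each eigenvalue $\lambda$ with $|\lambda|<1$ by $(\lambda+z)/(1+\bar\lambda z)$, keep the others, and call the resulting product $\Pi_n(z)$. It is holomorphic near the closed unit disc, and $\Pi_n(0)=\Pi_n$. Hence $\ln\|\wedge^k\Pi_n\|$ is at most the average of $\ln\|\wedge^k\Pi_n(z)\|$ over $|z|=1$.

On that circle, every factor has all its eigenvalues of modulus one. So $|\det\Pi_n(z)|=1$, and

$$\|\wedge^k\Pi_n(z)\|\le\|\Pi_n(z)^{-1}\|^{N-k}.$$

For fixed $z$, the adjoint of $\Pi_n(z)^{-1}$ is a product of i.i.d. matrices with spectral radius one. Their eigenbases $(P_t^\dagger)^{-1}$ have condition numbers $\kappa_t$. By (4),

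$$\mathbb E\ln\|\wedge^k\Pi_n\|\le(N-k)\big(ng+\tfrac12\ln N\big),$$

which proves (18).

For the examples, take real symmetric anticommuting involutions $\Gamma_0,\dots,\Gamma_m$ of size $2^m$, given by the Jordan–Wigner construction. For $v\in\mathbb R^m$, write $S_v=\sum_{j=1}^mv_j\Gamma_j$. When $|v|=1$, the matrix $Q_v=(I+S_v)/2$ is an orthogonal projector of rank $N/2$. With $u$ uniform on the unit sphere and independent of $(\rho,\ell)$, set

$$A=\rho\,e^{\ell S_u/2}\,\Gamma_0\,e^{-\ell S_u/2}=\rho\,e^{\ell S_u}\Gamma_0 .$$

This matrix has eigenvalues $\pm\rho$ and condition number $\kappa$.

Decompose a unit vector as $v=cu+v_\perp$. The anticommutation relations give $AQ_vA^\top=\rho^2\beta\,Q_{v'}$, where

$$\beta=\cosh2\ell-c\sinh2\ell,\qquad\beta v'=(\sinh2\ell-c\cosh2\ell)\,u-v_\perp .$$

Direct computation shows that $|v'|=1$.

Iterating, we find $\Pi_nQ_v\Pi_n^\top=b_n(v)Q_{v_n}$ with $b_n(v)=\prod_{t\le n}\rho_t^2\beta_t$. The factors are i.i.d., because the law of $c$ does not depend on $v$. Since $Q_v+Q_{-v}=I$,

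$$b_n(v)\le s_{N/2}(\Pi_n)^2\le s_1(\Pi_n)^2\le b_n(v)+b_n(-v).$$

So the top $N/2$ exponents all equal the first expression in (9), with $Y=u_1$. As $\mathbb EY^2=1/m$, they converge to $\gamma_*$. ∎

Suppose that $\mu=-\mathbb E\ln\rho>0$, and let $r$ be the number of nonnegative exponents. If $g<\mu$, then $r=0$. In general, (18) gives

$$\frac rN\le\frac g{g+\mu}.$$

If $g>\mu$, the examples have $r\ge N/2$ for large $m$. The largest possible fraction of unstable directions therefore jumps from zero to one half as $g$ crosses $\mu$.

### D. Symmetric Random Walks

Theorem 3 is useful beyond condition numbers. Apply Lemma 2 to the polar factorization $A=|A^\dagger|^{1/2}U|A|^{1/2}$. For any i.i.d. sequence with $\mathbb E\|A\|^p<\infty$ and $p\ge2$, we obtain

$$\frac1N\mathbb E\|\Pi_n\|_p^p\le\Big\|\frac{\mathbb E|A|^p+\mathbb E|A^\dagger|^p}2\Big\|^n .$$

Iterating (6) alone gives $\|\mathbb E|A|^p\|^n$ or $\|\mathbb E|A^\dagger|^p\|^n$. The new feature is the average inside the norm.

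If $A$ is invertible and has the same law as $A^{-1}$, then $|A^\dagger|=|A^{-1}|^{-1}$ has the law of $|A|^{-1}$. Hence

$$\frac1N\mathbb E\|\Pi_n\|_p^p\le\big\|\mathbb E\cosh(p\ln|A|)\big\|^n .$$

This is a matrix form of the Carne–Varopoulos comparison with the simple random walk. It is an equality for $A=\operatorname{diag}(\kappa,\kappa^{-1})^{\pm1}$ with a fair sign.

## VI. Conclusion

For i.i.d. matrices satisfying (H), the law of $(\rho,\kappa)$ determines the worst Lyapunov and moment exponents over all dimensions. When $\gamma_*<0$, it also determines the worst tail exponent. The largest non-normal contribution to $\gamma$ is $g=\frac12\mathbb E\ln\cosh(2\ln\kappa)$. It is at most $\mathbb E(\ln\kappa)^2$, and for large constant $\kappa$ it falls short of $\ln\kappa$ by about $\frac12\ln2$. The same bound holds in balanced Markov environments, so equality in (1) with $\kappa\not\equiv1$ requires an environment that is not balanced.

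Three points remain open:

- We have not found the optimum at a fixed dimension for $\gamma$, or for moments of order below two.
- We do not claim that (18) is optimal for $N/2<k<N$.
- Our extremal matrices have eigenvalues of both signs, so further information on the spectrum may improve the bounds.

## Appendix: The Dimensional Term

The term $\frac12\ln N$ in (4) cannot be replaced by $o(\ln N)$. Fix $\rho=1$ and a constant $\kappa>1$. Index an orthonormal basis by words $a\in\mathbb Z_m^n$, so that $N=m^n$.

For $i\in\mathbb Z_m$, let $U_i$ be the permutation

$$(a_1,\dots,a_n)\mapsto(a_n+i,\ a_1,\dots,a_{n-1}).$$

Let $D_i$ be diagonal, with entry $\kappa$ when $a_1=i$ and entry $1$ otherwise. Take $A_t=D_{i_t}U_{i_t}D_{i_t}^{-1}$, with the $i_t$ i.i.d. and uniform.

Start from the zero word, and put $i_0=0$. Each step $t\le n$ multiplies the norm by $\kappa$ if $i_t\ne i_{t-1}$, and by $1$ otherwise. Therefore

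$$\mathbb E\ln\|\Pi_n\|\ge n(1-1/m)\ln\kappa .$$

For a fixed large $m$, this exceeds $ng$ by a positive multiple of $\ln N$. Growth at nearly the rate (1) is thus possible for a time of order $\ln N$, and (4) shows that in expectation it cannot last longer.

## References

[1] H. Kesten, Acta Math. **131**, 207 (1973).

[2] Y. Guivarc'h and É. Le Page, Ann. Inst. H. Poincaré Probab. Statist. **52**, 503 (2016).

[3] V. Troude and D. Sornette, *Non-normal eigenvector amplification in multi-dimensional Kesten processes*, arXiv:2510.11763.

[4] V. Troude and D. Sornette, *Eigenvector geometry as a new route to criticality in random multiplicative systems*, arXiv:2510.21755.

[5] J. P. Hespanha and A. S. Morse, *Stability of switched systems with average dwell-time*, Proc. 38th IEEE Conf. on Decision and Control (1999).

[6] D. Chatterjee and D. Liberzon, *On stability of randomly switched nonlinear systems*, arXiv:0711.3632.

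[7] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, *On the stability of planar randomly switched systems*, arXiv:1204.1921.

[8] D. Sutter, O. Fawzi, and R. Renner, *Bounds on Lyapunov exponents via entropy accumulation*, arXiv:1905.03270.

[9] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, *Matrix concentration for products*, arXiv:2003.05437.

[10] M. Ogura and C. F. Martin, *On the mean stability of a class of switched linear systems*, arXiv:1409.6032.

[11] C. Pearcy, *An elementary proof of the power inequality for the numerical radius*, Michigan Math. J. **13**, 289 (1966).

[12] F. Kittaneh, Studia Math. **158**, 11 (2003).

[13] T. K. Carne, Bull. Sci. Math. **109**, 399 (1985).

[14] D. R. Lewis, Studia Math. **63**, 207 (1978).

[15] N. Tomczak-Jaegermann, Studia Math. **66**, 261 (1980).

[16] H. Furstenberg and H. Kesten, Ann. Math. Statist. **31**, 457 (1960).

[17] R. Bhatia, *Matrix Analysis* (Springer, 1997).

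[18] H. Epstein, Commun. Math. Phys. **31**, 317 (1973).

[19] F. Hiai, Linear Algebra Appl. **439**, 1568 (2013).

[20] H. Zhang, *From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture*, Adv. Math. **365**, 107053 (2020); arXiv:1811.01205.

[21] H. Araki, Lett. Math. Phys. **19**, 167 (1990).

[22] J. E. Cohen and C. M. Newman, Ann. Probab. **12**, 283 (1984).

[23] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).
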